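# Short Proofs of the Duality and Convexification Theorems for Lagrangian-Conic Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Arima, Kim, Kojima and Toh based their framework for Lagrangian-conic relaxations on two theorems about a feasible conic optimization problem with copositive constraint data in a finite dimensional space. One states that the Lagrangian bounds converge to the optimal value, with no duality gap, if the cone is closed and convex and some level set is nonempty and bounded. The other determines when a nonconvex cone can be replaced by its convex hull. We prove both theorems in full from one classification of the points of the cone into three types. The first proof uses a single compactness argument, and no separation theorem, duality theorem or relative interior. The second encloses the convex hull between two explicit convex sets that have the same feasible points.

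**Key words:** *Lagrangian-conic relaxation, strong duality, convexification, copositivity, completely positive programming*

**Mathematics Subject Classification:** *90C20, 90C25, 90C26*

## 1 Introduction

A model problem for conic relaxation is the quadratic optimization problem (QOP)

$$\zeta^*=\inf\{u^TQu+2c^Tu \mid u\in\mathbb R^n_+,\ Au+b=0,\ u_iu_j=0\ ((i,j)\in\mathcal E)\},\tag{1.1}$$

where $Q$ is symmetric and $\mathcal E$ is a set of index pairs. Its equality constraints say that $\|Au+b\|^2$ and the products $u_iu_j$ vanish, and all these functions are nonnegative on $\mathbb R^n_+$. Arima, Kim, Kojima and Toh [2] built a general framework on this nonnegativity. The purpose of this paper is to simplify the proofs of its two main theorems.

### 1.1 The framework

Let $\mathbb V$ be a finite dimensional real inner product space. Let $\mathbb K\subset\mathbb V$ be a *cone*, that is, a nonempty set invariant under multiplication by nonnegative scalars. Convexity and closedness are assumed only where stated. Write $\mathbb K^*=\{Y:\langle Y,X\rangle\ge0\text{ for all }X\in\mathbb K\}$. Given $H^0,Q^0,\dots,Q^m\in\mathbb V$, put $H^1=\sum_{k=1}^mQ^k$ and

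$$F(\mathbb K)=\{X\in\mathbb K:\langle H^0,X\rangle=1,\ \langle Q^k,X\rangle=0\ (1\le k\le m)\}.$$

Three primal-dual pairs of conic optimization problems (COPs) are compared in [2]. The original pair is

$$\zeta^p(\mathbb K)=\inf\{\langle Q^0,X\rangle\mid X\in F(\mathbb K)\},\tag{1.2}$$

$$\zeta^d(\mathbb K)=\sup\Big\{t\ \Big|\ Q^0+\sum_{k=1}^m z_kQ^k-tH^0\in\mathbb K^*,\ z\in\mathbb R^m\Big\}.\tag{1.3}$$

Adding up the homogeneous equalities gives

$$\eta^p(\mathbb K)=\inf\{\langle Q^0,X\rangle\mid X\in\mathbb K,\ \langle H^0,X\rangle=1,\ \langle H^1,X\rangle=0\},\tag{1.4}$$

$$\eta^d(\mathbb K)=\sup\{t\mid Q^0+\lambda H^1-tH^0\in\mathbb K^*,\ \lambda\in\mathbb R\}.\tag{1.5}$$

Fixing $\lambda\in\mathbb R$ gives the Lagrangian-conic pair

$$\eta^p(\lambda,\mathbb K)=\inf\{\langle Q^0+\lambda H^1,X\rangle\mid X\in\mathbb K,\ \langle H^0,X\rangle=1\},\tag{1.6}$$

$$\eta^d(\lambda,\mathbb K)=\sup\{t\mid Q^0+\lambda H^1-tH^0\in\mathbb K^*\}.\tag{1.7}$$

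Values and limits are taken in the extended real line, with $\sup\emptyset=-\infty$. The standing hypothesis is feasibility together with copositivity.

**Condition (I)** $F(\mathbb K)\ne\emptyset$ and $H^0,Q^1,\dots,Q^m\in\mathbb K^*$.

The further requirement $H^0\neq O$ in [2] follows from feasibility.

### 1.2 Contribution

We prove the duality theorem [2, Theorem 2.6] as Theorem 2.5, and the convexification theorem [2, Theorem 3.2] as Theorem 3.1. Both proofs start from the following fact. Under Condition (I), a point of $\mathbb K$ has positive inner product with $H^1$, or is a multiple of a feasible point, or solves the homogenized constraints. There are three simplifications.

(a) For convex $\mathbb K$, we check directly that the optimal value of (1.6), when finite, is feasible for (1.7). This replaces the conic duality theorem, and shows that closedness is unnecessary for this step.

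(b) For closed $\mathbb K$, under a positivity condition implied by the hypotheses of [2], one open cover of the unit vectors of $\mathbb K$ gives $\zeta^d(\mathbb K)=\zeta^p(\mathbb K)$. We never need optimal solutions of (1.6) or bounds on its level sets.

(c) For a nonconvex cone, one pair of inclusions for its convex hull gives the convexified feasible region. No point of the hull has to be decomposed into points of the cone.

Items (a) and (b) remove the convex analysis used in the earlier proofs. The earlier proofs of the convexification theorem are already elementary, and the gain in (c) is a shorter argument without index sets or weights.

### 1.3 Related work

The framework extends Burer's completely positive reformulation [4] and the Lagrangian doubly nonnegative relaxation of Kim, Kojima and Toh [10].

In [2], the gap between (1.6) and (1.7) is closed by projecting the data onto the span of $\mathbb K$, finding an interior feasible point there, and applying the conic duality theorem. Convergence to $\zeta^p(\mathbb K)$ then takes two subsequence arguments, one for level sets and one for minimizers. Kim and Kojima [9, Theorem 2.1 and Corollary 1.2] later obtained the duality statements in a more general setting with two cones. Their route uses the duality theorem under Slater's condition, a separation argument, and the relative interior of a sum of dual cones.

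The convexification theorem is proved in [2] by writing a feasible point as a finite sum, sorting and rescaling the summands, and verifying the opposite inclusion separately. Kim, Kojima and Toh [11] extended it to arbitrary faces by combining the case $m=0$ with a lemma on faces. Gabl [8] gives a simplified account of special cases of their results, and further extensions appear in [1].

Several ideas used here are not new. The compactness argument in (b) is the classical one behind the lemma of Finsler [7] and Debreu [6] on quadratic forms that are definite under constraints. The perturbation in (a) is a standard device in homogenization; compare [12]. Item (c) uses the familiar fact that an open half-space stays convex when a convex subset of its boundary is added. The routine steps are condensed from [2]: Lemma 2.1 (i), Lemma 2.2, the ray argument in Theorem 2.5, and the passage from (i) to (ii) and (iii) in Theorem 3.1. The classification of points is implicit in the sorting of summands there.

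### 1.4 Paper outline

Section 2 proves the duality theorem. Section 3 proves the convexification theorem and depends only on Lemma 2.1. Section 4 specializes the results to QOP (1.1), and Section 5 concludes.

## 2 Basic Analysis of the Three Primal-Dual Pairs

### 2.1 Notation and symbols

For $S\subset\mathbb V$, let $\operatorname{co}S$ be its convex hull and $\mathbb R_+S=\{sX:s\ge0,\ X\in S\}$. We write

$$\begin{aligned}
G(\lambda,t)&=Q^0+\lambda H^1-tH^0,\\
U&=\{X\in\mathbb V:\langle H^1,X\rangle>0\},\\
F_0(\mathbb K)&=\{X\in\mathbb K:\langle H^0,X\rangle=0,\ \langle Q^k,X\rangle=0\ (1\le k\le m)\}.
\end{aligned}$$

If $m=0$, then $H^1=O$ and $U=\emptyset$. The notation $a(\lambda)\uparrow a$ means that $a(\lambda)$ is nondecreasing and tends to $a$ as $\lambda\to\infty$.

### 2.2 Classifying the points of the cone

**Lemma 2.1.** *Under Condition (I):*

(i) *COPs (1.2) and (1.4) have the same feasible region, so $\eta^p(\mathbb K)=\zeta^p(\mathbb K)$.*

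(ii) $\mathbb K\subset U\cup\mathbb R_+F(\mathbb K)\cup F_0(\mathbb K)$.

*Proof.* Let $X\in\mathbb K\setminus U$. The numbers $\langle Q^k,X\rangle$ $(1\le k\le m)$ are nonnegative and their sum is not positive, so they all vanish. This gives the nontrivial inclusion in (i). Next put $s=\langle H^0,X\rangle\ge0$. If $s=0$, then $X\in F_0(\mathbb K)$. Otherwise $X/s\in F(\mathbb K)$. □

### 2.3 Monotonicity and weak duality

**Lemma 2.2.** *Under Condition (I):*

(i) $\eta^d(\lambda,\mathbb K)\uparrow\eta^d(\mathbb K)=\zeta^d(\mathbb K)$.

(ii) *$\eta^p(\lambda,\mathbb K)$ is nondecreasing in $\lambda$, and $\eta^d(\lambda,\mathbb K)\le\eta^p(\lambda,\mathbb K)\le\zeta^p(\mathbb K)<\infty$.*

*Proof.* (i) Since $H^1\in\mathbb K^*$, the feasible region of (1.7) grows with $\lambda$. The supremum of $\eta^d(\lambda,\mathbb K)$ over $\lambda$ is $\eta^d(\mathbb K)$ by definition. COP (1.5) is (1.3) restricted to $z_1=\dots=z_m$. This restriction does not change the value, because $Q^k\in\mathbb K^*$ allows us to raise every $z_k$ to $\max_jz_j$ without losing feasibility.

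(ii) The function $\langle H^1,\cdot\rangle$ is nonnegative on $\mathbb K$ and zero on $F(\mathbb K)\ne\emptyset$. This gives the monotonicity and the last two inequalities. If $X$ is feasible for (1.6) and $t$ for (1.7), then $0\le\langle G(\lambda,t),X\rangle=\langle Q^0+\lambda H^1,X\rangle-t$, which gives the first. □

### 2.4 Strong duality without separation

We first treat a fixed $\lambda$.

**Lemma 2.3.** *Let $\mathbb K$ be convex and satisfy Condition (I). Then $\eta^d(\lambda,\mathbb K)=\eta^p(\lambda,\mathbb K)$ for all $\lambda\in\mathbb R$, and (1.7) attains this value if it is finite.*

*Proof.* By Lemma 2.2 (ii), we may assume that $t=\eta^p(\lambda,\mathbb K)$ is finite, and it suffices to show $G(\lambda,t)\in\mathbb K^*$. By the choice of $t$, the function $\langle G(\lambda,t),\cdot\rangle$ is nonnegative on the feasible region of (1.6).

Fix $Y\in F(\mathbb K)$. For $X\in\mathbb K$ and $\epsilon>0$, the point $X+\epsilon Y$ lies in $\mathbb K$ and satisfies $\langle H^0,X+\epsilon Y\rangle\geq\epsilon$. It is therefore a positive multiple of a feasible point of (1.6), so

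$$\langle G(\lambda,t),X+\epsilon Y\rangle\ge0.$$

Letting $\epsilon\to0$ gives $\langle G(\lambda,t),X\rangle\ge0$. □

The next lemma needs closedness but not convexity.

**Lemma 2.4.** *Let $\mathbb K$ be closed and satisfy Condition (I), and assume that*

$$\langle Q^0,X\rangle>0\quad\text{for all }X\in F_0(\mathbb K)\setminus\{O\}.\tag{2.1}$$

*Then $\zeta^d(\mathbb K)=\zeta^p(\mathbb K)$.*

*Proof.* By Lemma 2.2, it suffices to find, for each real $t<\zeta^p(\mathbb K)$, a $\lambda$ with $G(\lambda,t)\in\mathbb K^*$. The set $S=\{X\in\mathbb K:\|X\|=1\}$ is compact. Its relatively open subsets

$$S_\lambda=\{X\in S:\langle G(\lambda,t),X\rangle>0\}$$

grow with $\lambda$, since $H^1\in\mathbb K^*$. They cover $S$, because by Lemma 2.1 (ii) each $X\in S$ falls into one of three cases:

- If $X\in U$, then $\langle G(\lambda,t),X\rangle\to\infty$ as $\lambda\to\infty$.
- If $X=sY$ with $s>0$ and $Y\in F(\mathbb K)$, then $\langle G(\lambda,t),X\rangle=s(\langle Q^0,Y\rangle-t)>0$.
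- If $X\in F_0(\mathbb K)$, then $\langle G(\lambda,t),X\rangle=\langle Q^0,X\rangle>0$.

By compactness, $S_\lambda=S$ for some $\lambda$. Since $\mathbb K$ is a cone, $G(\lambda,t)\in\mathbb K^*$. □

The duality theorem of [2] involves two more conditions.

**Condition (II)** The cone $\mathbb K$ is both closed and convex.

**Condition (III)** There is a $\tilde\zeta\in\mathbb R$ for which $L=\{X\in F(\mathbb K):\langle Q^0,X\rangle\le\tilde\zeta\}$ is nonempty and bounded.

**Theorem 2.5** ([2, Theorem 2.6]). *Assume Condition (I).*

(i) *We have*

$$\eta^d(\lambda,\mathbb K)\uparrow\eta^d(\mathbb K)=\zeta^d(\mathbb K)\le\eta^p(\mathbb K)=\zeta^p(\mathbb K).$$

*Moreover, $\eta^p(\lambda,\mathbb K)$ is nondecreasing in $\lambda$, and $\eta^d(\lambda,\mathbb K)\le\eta^p(\lambda,\mathbb K)\le\eta^p(\mathbb K)$.*

(ii) *If Condition (II) holds, or merely if $\mathbb K$ is convex, then also $\eta^d(\lambda,\mathbb K)=\eta^p(\lambda,\mathbb K)$ for all $\lambda\in\mathbb R$.*

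(iii) *If Conditions (II) and (III) hold, then*

$$\big(\eta^d(\lambda,\mathbb K)=\eta^p(\lambda,\mathbb K)\big)\uparrow\eta^d(\mathbb K)=\zeta^d(\mathbb K)=\eta^p(\mathbb K)=\zeta^p(\mathbb K).$$

*Proof.* Lemmas 2.1 and 2.2 give (i), and Lemma 2.3 gives (ii). For (iii), by Lemma 2.4 we only need (2.1). If a nonzero $D\in F_0(\mathbb K)$ had $\langle Q^0,D\rangle\le0$, then for any $Y\in L$ the ray $\{Y+sD:s\ge0\}$ would lie in $L$, because $\mathbb K$ is a convex cone. Condition (III) excludes this. □

**Example 2.1.** Closedness cannot be dropped from (iii). In $\mathbb R^3$, let $m=1$, $H^0=(1,0,0)$, $Q^1=(0,1,0)$, $Q^0=(0,0,1)$ and

$$\mathbb K=\{(x_1,x_2,x_3)\in\mathbb R^3_+:x_2>0\}\cup\{(s,0,s):s\ge0\}.$$

This cone is convex, $\mathbb K^*=\mathbb R^3_+$, and $F(\mathbb K)=\{(1,0,1)\}$. Thus Conditions (I) and (III) hold and $\zeta^p(\mathbb K)=1$. However, $G(\lambda,t)=(-t,\lambda,1)$, so $\zeta^d(\mathbb K)=0$.

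## 3 Convexification

Let $\Gamma\subset\mathbb V$ be any cone. To compare $\zeta^p(\Gamma)$ with $\zeta^p(\operatorname{co}\Gamma)$, put

$$\zeta_0^p(\Gamma)=\inf\{\langle Q^0,X\rangle\mid X\in F_0(\Gamma)\}.$$

**Condition (IV)** The function $\langle Q^0,\cdot\rangle$ is nonnegative on $F_0(\Gamma)$.

Since $F_0(\Gamma)$ is a cone, $\zeta^p_0(\Gamma)$ equals $0$ if Condition (IV) holds and $-\infty$ if it fails.

**Theorem 3.1** ([2, Theorem 3.2]). *Let $\Gamma$ satisfy Condition (I). Then:*

(i) $F(\operatorname{co}\Gamma)=\operatorname{co}F(\Gamma)+\operatorname{co}F_0(\Gamma)$.

(ii) $\zeta^p(\operatorname{co}\Gamma)=\zeta^p(\Gamma)+\zeta_0^p(\Gamma)$.

(iii) *The values $\zeta^p(\operatorname{co}\Gamma)$ and $\zeta^p(\Gamma)$ are equal exactly when Condition (IV) holds or $\zeta^p(\Gamma)=-\infty$.*

*Proof.* (i) Consider the convex cone

$$C=\mathbb R_+\operatorname{co}F(\Gamma)+\operatorname{co}F_0(\Gamma).$$

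It lies in the convex cone $\operatorname{co}\Gamma$, and it is orthogonal to $Q^1,\dots,Q^m$ and hence to $H^1$. The set $C\cup U$ is convex, because an open segment joining a point of $C$ to a point of $U$ lies in $U$. Both summands of $C$ contain $O$, so $C$ contains $\mathbb R_+F(\Gamma)$ and $F_0(\Gamma)$. Lemma 2.1 (ii) now gives $\Gamma\subset C\cup U$, and therefore

$$C\ \subset\ \operatorname{co}\Gamma\ \subset\ C\cup U.\tag{3.1}$$

No point of $U$ satisfies the homogeneous equalities, so

$$F(\operatorname{co}\Gamma)=\{X\in C:\langle H^0,X\rangle=1\}.$$

This is (i), since $\langle H^0,sY+Z\rangle=s$ for $Y\in\operatorname{co}F(\Gamma)$ and $Z\in\operatorname{co}F_0(\Gamma)$.

(ii) The infimum of a linear function is additive over sums of nonempty sets, and is unchanged by taking convex hulls. Apply this to (i).

(iii) This follows from (ii), because $\zeta^p(\Gamma)<\infty$, and $\zeta^p_0(\Gamma)$ is $0$ or $-\infty$ according as Condition (IV) holds or fails. □

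The "if" direction of (iii) contains [2, Theorem 3.4].

**Remark 3.1.** The same proof covers the extension to faces in [11]. Let $\mathbb J$ be a face of $\operatorname{co}\Gamma$ with $H^0\in\mathbb J^*$. Put $E_\rho=\{X\in\Gamma\cap\mathbb J:\langle H^0,X\rangle=\rho\}$, and assume $E_1\ne\emptyset$. Take $C=\mathbb R_+\operatorname{co}E_1+\operatorname{co}E_0\subset\mathbb J$, and use $(\operatorname{co}\Gamma)\setminus\mathbb J$ as $U$. By the definition of a face, an open segment joining a point of $U$ to a point of $\operatorname{co}\Gamma$ lies in $U$. Hence $C\cup U$ is again a convex set containing $\Gamma$, and (3.1) holds. Intersecting with $\mathbb J$ gives $\mathbb J=C$, so

$$\{X\in\mathbb J:\langle H^0,X\rangle=1\}=\operatorname{co}E_1+\operatorname{co}E_0.$$

## 4 Application to Quadratic Optimization Problems

We return to QOP (1.1). Let $\mathbb V$ be the space of symmetric matrices of order $1+n$ with the trace inner product, and let

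$$\Gamma=\{xx^T:x=(x_0,u)\in\mathbb R^{1+n}_+\}.$$

This cone is closed because $\|xx^T\|=\|x\|^2$, and $\operatorname{co}\Gamma$ is the completely positive cone. As in [2], define the data by

$$\langle H^0,xx^T\rangle=x_0^2,\qquad\langle Q^0,xx^T\rangle=u^TQu+2x_0c^Tu,\qquad\langle Q^1,xx^T\rangle=\|Au+x_0b\|^2,$$

and let $Q^2,\dots,Q^m$ represent the forms $2u_iu_j$ $((i,j)\in\mathcal E)$. Put

$$R=\{u\in\mathbb R^n_+:Au=0,\ u_iu_j=0\ ((i,j)\in\mathcal E)\}.$$

**Corollary 4.1.** *Assume that QOP (1.1) is feasible.*

(i) *If $u^TQu\ge0$ on $R$, then $\zeta^p(\operatorname{co}\Gamma)=\zeta^*$. Otherwise $\zeta^p(\operatorname{co}\Gamma)=-\infty$.*

(ii) *If $u^TQu>0$ on $R\setminus\{0\}$, then*

$$\big(\eta^d(\lambda,\operatorname{co}\Gamma)=\eta^p(\lambda,\operatorname{co}\Gamma)\big)\uparrow\zeta^d(\operatorname{co}\Gamma)=\zeta^p(\operatorname{co}\Gamma)=\zeta^*.$$

*Proof.* The set $F(\Gamma)$ consists of the matrices $xx^T$ with $x_0=1$ and $u$ feasible for (1.1). The set $F_0(\Gamma)$ consists of those with $x_0=0$ and $u\in R$. Thus $\zeta^p(\Gamma)=\zeta^*$. Condition (I) holds for $\Gamma$, and also for $\operatorname{co}\Gamma$ because the two cones have the same dual. Theorem 3.1 gives (i).

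Under the hypothesis of (ii), Lemma 2.4 applies to $\Gamma$ and gives $\zeta^d(\operatorname{co}\Gamma)=\zeta^d(\Gamma)=\zeta^*$. The remaining relations follow from (i) and from Theorem 2.5 (i) and (ii) for $\operatorname{co}\Gamma$. □

If the nonempty set $\{u\in\mathbb R^n_+:Au+b=0\}$ is bounded, then $R=\{0\}$. Thus the corollary contains [2, Lemma 5.1], and its proof does not use the closedness of the completely positive cone. For strong duality of Burer's original formulation, see [3, 5].

## 5 Concluding Remarks

We have derived the duality and convexification theorems of [2] from the inclusion in Lemma 2.1 (ii). The proofs also show what each hypothesis is for. Condition (I) alone yields the convexification theorem. Convexity is used only to add two points of the cone, in Lemma 2.3 and in the ray argument of Theorem 2.5. Closedness and finite dimension enter the two theorems only through the compactness of $S$ in Lemma 2.4. The numerical methods and sparse relaxations of [2] have not been considered here.
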